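# Reset Twice: Hybrid Inverse Reinforcement Learning with an Unrealizable Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning can avoid global exploration by training on the expert's actions or by resetting to the expert's states. Ren et al. (2024) found that the two work better together, and conjectured that hybrid training resists compounding errors when the expert lies outside the policy class. We determine what each resource is worth in that setting.

Suppose that some policy in the class disagrees with the expert at rate $\epsilon$ and has state distributions within a factor $1\pm\delta$ of the expert's. For horizon $H$ and $K$ episodes, let $M=\epsilon H\log(2/\epsilon)/\log K\gtrsim1$. The minimax per-step loss relative to that policy is $\Theta(1)$ without resets, $\Theta(\min\{1,\delta M\})$ if each reset state is used once, and $\Theta(\min\{1,\delta\sqrt M\})$ if it is used twice. Further reuse does not help. Without expert actions, and for $\epsilon\ge2\delta$, $M$ is replaced by $H/\log K$.

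The square root comes from weighting each reset state by a decreasing affine function of its value. This also improves the classical guarantee for policy search with resets: mismatches at different time steps add in quadrature rather than linearly.

## 1. Introduction

A main reason to prefer inverse reinforcement learning (IRL) to behavioral cloning is misspecification. If the best available policy makes occasional harmless mistakes, IRL can find it, whereas cloning may select a policy whose mistakes are equally rare but fatal. Classical IRL pays for this robustness with a global exploration problem in its inner loop.

Two remedies have been proposed. Swamy et al. (2023) reset the learner to expert states. Ren et al. (2024) train on expert data, and show that the inner loop need only compete with the expert. Both analyses assume that the expert belongs to the policy class. Ren et al. conjecture that hybrid training remains robust without that assumption. They also report a maze experiment in which combining it with resets beats either technique alone. This suggests a question: *when the expert is unrealizable, are expert actions and expert resets provably complementary, and by how much?*

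We show that they are, and that the answer also depends on whether the learner returns to the *same* reset state. When the action and state errors are both of order $\epsilon$, the longest horizon that can be handled with polynomial interaction is, up to logarithms:

| | Without expert actions | With expert actions |
|---|---|---|
| No resets | – | $1/\epsilon$ |
| One rollout per reset state | $1/\epsilon$ | $1/\epsilon^2$ |
| Two or more | $1/\epsilon^2$ | $1/\epsilon^3$ |

The main idea is that ***giving more weight to low-value reset states produces a variance term that pays for resetting to the wrong distribution.***

We make three contributions.

**1. We prove a value-weighted performance difference lemma.** It replaces the sum of total variation distances in the classical reset guarantee by the root of a sum of squared Hellinger distances. It requires no completeness assumption.

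**2. We derive an algorithm, `RELAY`, that combines expert actions with resets.** It pays for distribution mismatch only at periodic checkpoints and where the comparator departs from a cloned policy. It can serve as the expert-relative regret oracle of Ren et al.

**3. We prove matching lower bounds.** They hold for all learners, including those that can return to any previously seen state. They also show that hybrid training alone, given only a policy class, does not prevent compounding errors.

## 2. Related Work

**Policy Search with Resets.** Kakade and Langford (2002) introduced learning from a reset distribution $\mu$. PSDP (Bagnell et al., 2003) and NRPI (Ross and Bagnell, 2014) compete with a policy $\pi^\star$ up to a per-step loss of order $\sum_h\|d_h^{\pi^\star}-\mu_h\|_1$. To our knowledge, this is the best previous guarantee in terms of these distances that assumes nothing about completeness or the structure of the MDP. Krishnamurthy et al. (2025) prove hardness under bounded concentrability, and show that adding a local simulator makes Block MDPs tractable. Li (2026) characterizes the realizable case under coverage assumptions. We study nearly correct reset distributions in arbitrary MDPs, with a comparator that need not be optimal.

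**Imitation under Misspecification.** Espinosa-Dice et al. (2025) prove that misspecified IRL can require exponential interaction, and obtain efficient algorithms under a policy completeness condition. We find the optimal loss without that condition. Foster et al. (2024) and Rohatgi et al. (2025) study the horizon dependence of cloning. The hybrid methods of Song et al. (2023) and Vemula et al. (2023) rely on accurate critic or model classes, which our learner is not given.

**Techniques.** Our lemma combines total-variance telescoping (Azar et al., 2013) with a Hellinger change of measure, as used by Foster et al. (2024). Double sampling goes back to Baird (1995). Value-dependent weights also occur in language model training (Davis and Recht, 2025). `RELAY` builds on NRPI, multi-step policy improvement (Efroni et al., 2018) and trajectory importance sampling (Kearns et al., 1999). Our lower bounds hide latent states behind random names, as in Sekhari et al. (2021).

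## 3. Hybrid Inverse RL without Realizability

### 3.1 Misspecification and Access

Consider a finite MDP with horizon $H$ whose states include the time step. Rewards take values in $[0,1]$. Write $J(\pi,f)$ for the expected return under reward $f$, and $d^\pi_h$ for the state distribution at step $h$.

The class $\Pi$ is finite. Its policies are deterministic and Markov, with actions in a set of size $A$. The expert $\pi_E$ is any Markov policy and may use other actions. We abbreviate $d^E_h=d_h^{\pi_E}$ and $d^\star_h=d_h^{\pi^\star}$.

**Definition 3.1.** A policy $\pi^\star\in\Pi$ is *$(\epsilon,\delta)$-close* if

$$\frac1H\sum_h\Pr_{s\sim d^E_h,\;a\sim\pi_E(s)}[a\ne\pi^\star(s)]\le\epsilon,\qquad |d^\star_h(s)-d^E_h(s)|\le\delta\,d^E_h(s)\quad\text{for all }h,s.$$

Such a policy is within $(\epsilon+\delta)H$ of the expert under every reward. IRL with unlimited exploration therefore suffers no compounding. We measure the cost of limited exploration by the *excess loss*

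$$\big(J(\pi^\star,r)-J(\hat\pi,r)\big)/H .$$

The learner knows $\Pi,\epsilon,\delta$ and runs $K$ episodes. It may also receive $K$ expert trajectories with actions, which we call *demonstrations*. We consider four levels of access:

- **No resets.** Episodes begin from the initial distribution.
- **Single resets.** An episode may begin at a fresh sample from $d^E_h$, for any chosen $h$.
- **Double resets.** Each such sample may begin two episodes.
- **Unlimited resets.** An episode may also begin at any state seen so far, including in a demonstration.

The output $\hat\pi$ may be randomized and history-dependent. It cannot reset at test time.

### 3.2 A Value-Weighted Performance Difference Lemma

Divide rewards by $H$, so that returns lie in $[0,1]$. Cut a trajectory of $\pi^\star$ into consecutive *legs*. The cuts may be random, but given the past, the law of a leg must depend only on its first state. Let $n^\star(s)$ be the probability that a leg starts at $s$. For one-step legs, $n^\star(s)=d^\star_h(s)$.

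Let $V$ satisfy $0\le V(s)\le(H-h+1)/H$ at step $h$, with $V=0$ after the episode ends. If a leg from $s$ collects reward $R$ and ends at $s'$, put

$$Y=R+V(s')\in[0,1],\qquad a(s)=\mathbb E[Y\mid s]-V(s).$$

**Lemma 3.2.** *For any nonnegative weights $n$ on the states where $a$ is defined, and any $\lambda\in[0,1]$,*

$$\frac{J(\pi^\star,f)}H-\mathbb E\,V(s_1)\le\sum_s n(s)\big(1-\lambda V(s)\big)a(s)+\lambda+\sum_s\Delta_\lambda\big(n^\star(s),n(s)\big),$$

*where $\Delta_\lambda(x,y)=\min\{|x-y|,\;3(\sqrt x-\sqrt y)^2/\lambda\}$ and $\Delta_0(x,y)=|x-y|$.*

*Proof.* Let $V_j$ be the value of $V$ at the start of leg $j$, so that $Y_j=R_j+V_{j+1}$. Then $\sum_j(Y_j-V_j)=\sum_jR_j-V_1$. Also,

$$\sum_j(Y_j^2-V_j^2)\le\sum_j(Y_j^2-V_{j+1}^2)=\sum_jR_j(Y_j+V_{j+1})\le2.$$

The identity $2V(Y-V)=Y^2-V^2-(Y-V)^2$ now gives

$$\sum_j(1-\lambda V_j)(Y_j-V_j)\ge\sum_jR_j-V_1-\lambda+\frac\lambda2\sum_j(Y_j-V_j)^2 .$$

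Let $\phi=(1-\lambda V)a$. We have $|\phi|\le1$ and $\phi(s)^2\le\mathbb E[(Y-V(s))^2\mid s]$. Taking expectations,

$$\frac{J(\pi^\star,f)}H-\mathbb E\,V(s_1)\le\lambda+\sum_sn^\star\phi-\frac\lambda2\sum_sn^\star\phi^2.\tag{1}$$

At each state, $(n^\star-n)\phi\le|n^\star-n|$. If $\lambda>0$, setting $u=\sqrt{n^\star}-\sqrt n$ also gives

$$(n^\star-n)\phi=\big(2u\sqrt{n^\star}-u^2\big)\phi\le\frac\lambda2n^\star\phi^2+\Big(\frac2\lambda+1\Big)u^2 .$$

Hence $(n^\star-n)\phi\le\frac\lambda2n^\star\phi^2+\Delta_\lambda(n^\star,n)$. Substitute this into (1). ∎

To interpret the lemma, take one-step legs, let $n=\mu_h$ be any reset distributions, and let $V$ be the value function of the current policy. The weighted advantage is linear in the comparator and vanishes at the current policy, so any no-regret learner controls it.

With $\lambda=0$, this recovers NRPI and its loss $\sum_h\|d^\star_h-\mu_h\|_1$. With $\lambda$ tuned, the loss is at most

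$$2\sqrt3\,\Big(\sum_h\big\|\sqrt{d^\star_h}-\sqrt{\mu_h}\big\|_2^2\Big)^{1/2}.$$

For density ratios in $1\pm\delta$, this improves $\delta H$ to $O(\delta\sqrt H)$. The only change to NRPI is the weight $1-\lambda V(s)$, which a second rollout from $s$ estimates without bias.

### 3.3 `RELAY`: Combining Expert Actions with Resets

Lemma 3.2 charges for mismatch only where a leg starts, so we want long legs. Exploring a leg ordinarily costs exponentially in its length. Given a cloned policy $b\in\Pi$, however, we only need to guess where the comparator departs from $b$.

Fix a period $\tau$ and an integer $\ell\ge1$. A state $s$ at step $h$ is *marked for $\pi$*, written $\chi_\pi(s)=1$, if $\pi(s)\ne b(s)$ or $h\equiv1\pmod\tau$. Otherwise $\chi_\pi(s)=0$.

**Legs.** A leg of $\pi$ from a marked state follows $\pi$ until the $\ell$-th subsequent state marked for $\pi$, or until the episode ends. A leg starting at step 1 uses a uniformly random number in $\{1,\dots,\ell\}$ in place of $\ell$. Put $c_1=1$ and $c_h=1/\ell$ for $h>1$.

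**Relay policies.** Given positive weights $w$ on $\Pi$, the *relay policy* begins a leg at $s$ by drawing $\pi$ with probability proportional to $w(\pi)\chi_\pi(s)$. It runs one leg of $\pi$ and repeats. Thus control always passes between policies that mark the same state.

**Scripts.** Consecutive marks are at most $\tau$ steps apart, and $\pi$ agrees with $b$ between them. We can therefore encode a leg by at most $\ell$ pairs: the action at a mark, and the number of steps to the next mark or the end of the episode. Pad the list to length $\ell$ with a fixed pair. There are $B=(A\tau)^\ell$ such lists, which we call *scripts*.

To execute a pair $(a,g)$, play $a$ and then follow $b$ for $g-1$ steps. To execute a script, execute its pairs in order, stopping if the episode ends. At step 1, use only the randomly drawn number of pairs. An execution *matches* $\pi$ if the observed path is a leg of $\pi$ and the script is its encoding.

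> **Algorithm 1: `RELAY`**
>
> **Input:** $\Pi$, clone $b$, reset distributions $\mu_{1:H}$, parameters $\tau,\ell,\lambda,T$.
>
> Let $w_1$ be uniform and $\gamma=\sqrt{2\log|\Pi|/T}\,/(2HB)$. For $t=1,\dots,T$:
>
> 1. Output the relay policy $\rho_t$ of $w_t$, and receive a reward $f_t$.
> 2. Draw $h$ uniformly and reset to $s\sim\mu_h$. If no policy marks $s$, keep the weights and end the round.
> 3. Flip a fair coin. Let $Z$ denote the return from $s$, divided by $H$.
>    - Heads: execute a uniformly random script, continue with $\rho_t$, and set $X(\pi)=BZ\cdot\mathbf 1\{\text{the execution matches }\pi\}$. If no policy matches, the continuation is unnecessary.
>    - Tails: run $\rho_t$ from $s$ and set $X(\pi)=-Z$.
> 4. If $\lambda>0$, reset to $s$ again and run $\rho_t$ to obtain a normalized return $Z'$.
> 5. Set $\hat G_t(\pi)=2Hc_h\chi_\pi(s)(1-\lambda Z')X(\pi)$ and $w_{t+1}\propto w_te^{\gamma\hat G_t}$.

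**Theorem 3.3.** *Suppose each $f_t$ is chosen before the samples of round $t$. For every $\pi^\star\in\Pi$,*

$$\mathbb E\,\frac1{HT}\sum_{t=1}^T\big(J(\pi^\star,f_t)-J(\rho_t,f_t)\big)\le\mathcal E(\pi^\star),$$

*where*

$$\mathcal E(\pi^\star)=\lambda+\sum_{h,s}c_h\chi_{\pi^\star}(s)\,\Delta_\lambda\big(d^\star_h(s),\mu_h(s)\big)+2HB\sqrt{\frac{2\log|\Pi|}T}.$$

The proof is in Appendix A.1. The theorem makes no closeness assumption.

To obtain an IRL algorithm, let a reward player choose $f_t\in\mathcal F_r$ with regret at most $\mathsf{Reg}_f(T)$ on the losses $f\mapsto(J(\rho_t,f)-J(\pi_E,f))/H$.

**Corollary 3.4 (`RELAY` Performance Bound).** *For every $r\in\mathcal F_r$ and $\pi^\star\in\Pi$, the uniform mixture $\bar\rho$ of $\rho_{1:T}$ satisfies*

$$\mathbb E\big[J(\pi_E,r)-J(\bar\rho,r)\big]\le\sup_{f\in\mathcal F_r}\big(J(\pi_E,f)-J(\pi^\star,f)\big)+H\,\mathcal E(\pi^\star)+H\,\frac{\mathsf{Reg}_f(T)}T.$$

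*Proof.* As in Theorem 3.3 of Ren et al., the regret bound gives

$$J(\pi_E,r)-J(\bar\rho,r)\le\frac1T\sum_t\big(J(\pi_E,f_t)-J(\rho_t,f_t)\big)+H\frac{\mathsf{Reg}_f(T)}T .$$

Add and subtract $J(\pi^\star,f_t)$ and apply Theorem 3.3. ∎

### 3.4 An Efficient IRL Rematch

We can now compare the access models. Define

$$M=\frac{\epsilon H\log(2/\epsilon)}{\log K},\qquad M_0=\frac H{\log K}.$$

**Theorem 3.5.** *There is a universal constant $C$ with the following property. Let $\epsilon\in[1/H,1]$, $\delta\in(0,1/2]$, $K\ge(2H/\delta)^C$ and $M\ge C$. Consider instances with a known reward, $A=2$, $\log|\Pi|\le K^{1/8}$ and an $(\epsilon,\delta)$-close $\pi^\star\in\Pi$. Up to universal constant factors, the minimax expected excess loss is:*

| | Without demonstrations | With demonstrations |
|---|---|---|
| No resets | $1$ | $1$ |
| Single resets | $\min\{1,\delta M_0\}$ | $\min\{1,\delta M\}$ |
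| Double or unlimited resets | $\min\{1,\delta\sqrt{M_0}\}$ | $\min\{1,\delta\sqrt M\}$ |

*The two lower bounds involving $M_0$ assume $\epsilon\ge2\delta$. All lower bounds hold on instances with $J(\pi^\star,r)=J(\pi_E,r)$.*

We prove the upper bounds in Appendix A.2 and the lower bounds in Section 4. Corollary 3.4 extends the upper bounds to unknown rewards.

**Complementarity.** With single resets, demonstrations multiply the loss by $\epsilon\log(2/\epsilon)$, which for small $\epsilon$ is roughly the entropy of a rate-$\epsilon$ mistake. This product uses the pointwise condition in Definition 3.1, which stops the state mismatch from concentrating where the actions disagree. Theorem 3.3 covers the general case.

**The conjecture of Ren et al.** Take $K$ polynomial in $H$, and let $\epsilon H$ be a large enough constant. Our no-reset instance contains a policy with exactly the expert's state distributions. It is therefore within $O(1)$ of the expert under every reward. Yet every learner without resets loses $\Omega(H)$.

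The conjecture thus fails for learners that have only a policy class, demonstrations and ordinary episodes. This does not rule out guarantees from an additional accurate critic or model class. If an exact model is accessed only by simulating from expert or previously seen states, the last row gives the optimal loss in terms of the number of model rollouts.

## 4. Hard Instances

This section answers three questions. Are resets necessary? Is the second rollout necessary? Would further rollouts help? We first allow demonstrations, and then remove them.

**A Common Frame.** Set

$$q=\max\{4,\lceil2/\epsilon\rceil\},\qquad k=\Big\lceil\frac{4\log K}{\log(q/2)}\Big\rceil,\qquad m_0=\Big\lfloor\frac{\lfloor H/2\rfloor}{2q(k+1)}\Big\rfloor,\qquad\eta=\frac\delta{16}.$$

For large $C$, we have $(2/q)^k\le K^{-4}$, $q^k\le K^9$ and $1\le m_0=\Theta(M)$. Probabilities of order $K^{-2}$ are negligible compared with $\delta$.

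During the first $\lfloor H/2\rfloor$ steps, the agent works through $m\le m_0$ *windows*. Each window consists of $k+1$ symbols from $[q]$. At every step, the state displays a fresh uniform symbol as an *offer*. Action 1 accepts it as the next symbol, and action 0 declines it. After the last window, both actions idle.

After this first phase, the state is replaced by a visible bit $y$, which is paid as the reward at every remaining step. There are no other rewards. Until then, only the time, the offer and the number of accepted symbols are visible.

For $\theta\in[q]^k\times\{1\}$, the policy $\pi_\theta$ spells $\theta$ in every window by accepting exactly the symbol it needs next. These policies form $\Pi$. We draw the true $\theta$ uniformly and set $\pi^\star=\pi_\theta$.

On entry to each window, the environment draws a fresh uniform hidden *plan* $\theta'\in[q]^k\times\{2\}$. The state retains only the part of the plan for the remaining positions. The expert spells this plan. Both policies decline when idle.

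The expert and $\pi^\star$ disagree with probability at most $2/q\le\epsilon$ per step. Until idle, each accepts with probability $1/q$, independently of the hidden variables. So it suffices to check the density ratio given the number of accepted symbols. By Markov's inequality, each policy finishes all windows with probability at least $1/2$.

**Hiding Variables in an MDP.** Partition a large set of names uniformly at random into equal groups, one for each hidden configuration. Whenever a state is generated, attach a uniform name from the appropriate group to its visible part. This defines a fully observed MDP with the same density ratios. The reward and $\Pi$ ignore names.

As the groups grow, the names generated in the whole experiment converge in total variation to a uniform list of distinct labels, independent of everything else. We choose the groups so that the error is at most $K^{-2}$, and ignore names from now on.

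We count the evaluation of $\hat\pi$ as episode $K+1$. For each instance, we couple the experiment with a *null experiment* that does not involve $\theta$. The two agree until a specified bad event. We bound its probability in the null experiment, where $\theta$ is independent of the learner's behavior.

**No Resets.** Use one window. If the symbol accepted at position $i$ lies outside $\{\theta_i,\theta'_i\}$, a hidden flag is set and the episode is *frozen*. Visible variables continue to evolve as usual. Let $y=1$ exactly when the window is completed without freezing.

The expert and $\pi^\star$ have identical state distributions, and both have $\mathbb Ey\ge1/2$. Demonstrations are independent of $\theta$.

In the null experiment, every learner episode returns $y=0$. Its symbols are independent of both $\theta$ and its hidden plan, so it would complete the window unfrozen with probability at most $(2/q)^k$. The learner therefore has $\mathbb Ey=O(K^{-2})$, and its excess loss is $\Omega(1)$.

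**Single Resets.** Let $m=\min\{m_0,\lfloor8/\delta\rfloor\}$ and $p_j=\frac14+j\eta\in[\frac14,\frac34]$ for $0\le j\le m$. The bit $y$ now starts as a hidden $\mathrm{Ber}(p_0)$ variable. On entry to window $j$, draw independent hidden bits $z,z'\sim\mathrm{Ber}(p_j)$. When a symbol $x$ is accepted at position $i$ of an unfrozen episode:

- If $x\notin\{\theta_i,\theta_i'\}$, the episode freezes and $y$ never changes again.
- Otherwise, redraw $z\sim\mathrm{Ber}(p_{j-1})$ if $x\ne\theta_i$, and redraw $z'\sim\mathrm{Ber}(p_{j-1})$ if $x\ne\theta'_i$.

On completing the window unfrozen, set $y=z$ if the last symbol is 1, and $y=z'$ if it is 2.

Under either $\pi^\star$ or $\pi_E$, completing window $j$ leaves $y\sim\mathrm{Ber}(p_j)$. The two policies therefore have the same value, with $\mathbb Ey\ge p_0+m\eta/2$.

Within a window, under either policy, $y$, $z$, $z'$ and the remaining plan are independent. Only the parameters of $z$ and $z'$ differ between the policies, and these lie in $[p_{j-1},p_j]$. The density ratio and its reciprocal are thus at most $(1+4\eta)^2\le1+\delta$.

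Demonstrations are independent of $\theta$, as are the observations from resets to the idle or reward phase. Consider an episode that starts in window $j$. Its *word* in that window consists of the expert's hidden prefix followed by the learner's symbols. Call the episode bad if this word is $\theta$, or if the episode completes window $j+1$ without a symbol that would freeze it.

Condition on the plans and the accepted symbols. If the episode is not bad, the rules give $y\sim\mathrm{Ber}(p_j)$ when the completed word is $\theta'$, and $y\sim\mathrm{Ber}(p_{j-1})$ otherwise. This law does not involve $\theta$, and we use it to define the null experiment. Each reset is used once, so we can couple the episodes one at a time.

In the null experiment, each episode is bad with probability at most $q^{-k}+(2/q)^k$. The evaluation episode has $\mathbb Ey\le p_0+q^{-k}$. The true excess loss is therefore

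$$\Omega(m\eta)-O(K^{-2})=\Omega(\min\{1,\delta M\}).$$

**Unlimited Resets.** Let $m$ be the largest odd integer at most $m_0$. On entry to a window, draw a hidden table of independent bits indexed by $[q]^{k+1}$. Entries $\theta$ and $\theta'$ have mean $\frac12+\eta$, and all others are fair.

Accepting a symbol replaces the table by the corresponding subtable. The state does not record the symbol. When the window ends, the one remaining bit is stored as its outcome. The bit $y$ is the majority of the $m$ outcomes, with fair coins substituted for unfinished windows.

Under either $\pi^\star$ or $\pi_E$, the stored outcomes are independent $\mathrm{Ber}(\frac12+\eta)$ bits and the remaining plan is uniform. Given these and the full plan, the current subtable has at most two biased entries. Its density relative to a uniform table thus lies in $[(1-2\eta)^2,(1+2\eta)^2]$, and averaging over the forgotten part of the plan preserves this. The density ratio between the two policies, and its reciprocal, are at most

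$$\Big(\frac{1+2\eta}{1-2\eta}\Big)^2\le1+\delta.$$

The probability that $m$ bits of mean $\frac12+x$ have majority 1 has derivative

$$m\binom{m-1}{(m-1)/2}\Big(\frac14-x^2\Big)^{(m-1)/2}.$$

This is nonnegative, and is $\Omega(\sqrt m)$ for $0\le x\le1/(4\sqrt m)$. Both policies therefore have the same value, with $\mathbb Ey\ge\frac12+\Omega(\min\{1,\eta\sqrt m\})$.

In the null experiment, entry $\theta$ of every table is fair. Couple all other entries identically. However states are reused, the observations agree until some window is completed with the word $\theta$, counting any inherited prefix. The expert never completes that word, because its last symbol is 2. The learner completes at most $(K+1)m$ windows, so this event has probability at most $(K+1)mq^{-k}$.

In the null evaluation episode, the outcomes are fair unless the learner guesses a fresh plan, which has probability at most $mq^{-k}$. Thus the learner has $\mathbb Ey\le\frac12+O(K^{-2})$, and its excess loss is $\Omega(\min\{1,\delta\sqrt M\})$.

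**Removing Demonstrations.** Build either reset instance with $\epsilon=1$, so that $m_0=\Theta(M_0)$. We now change the expert so that it rarely disagrees with $\pi^\star$, without changing its state distributions.

Let $P^\star_h$ be the transition kernel of $\pi^\star$, and let $u=2\delta/(1+\delta)$. Closeness gives

$$(1-u)\,d^E_hP^\star_h\le\frac{1-u}{1-\delta}\,d^\star_{h+1}\le d^E_{h+1}.$$

Hence $\nu_{h+1}=\big(d^E_{h+1}-(1-u)d^E_hP^\star_h\big)/u$ is a distribution.

Add $K^4$ actions. One of them, chosen uniformly and kept secret, moves to $\nu_{h+1}$. The others behave like action 0. The new expert plays the secret action with probability $u$ and follows $\pi^\star$ otherwise. It has the same state distributions and value as before, and it disagrees with $\pi^\star$ at rate $u\le2\delta\le\epsilon$.

Without demonstrations, the learner plays the secret action with probability at most $(K+1)H/K^4$. Otherwise it faces the original instance. This proves the remaining lower bounds of Theorem 3.5. ∎

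## 5. Conclusion

Expert actions and expert resets do different jobs when the expert is unrealizable. Actions reduce the number of legs into which policy search must divide the horizon. Resets reduce the error incurred at each leg, and a second rollout makes those errors add in quadrature. All three effects are optimal up to constants in the regime of Theorem 3.5.

Our results concern interaction rather than computation, since the full version of `RELAY` enumerates $\Pi$. The value weight alone can be added to NRPI at the cost of one more rollout per reset. We have not evaluated it experimentally.

## A. Proofs

### A.1 Proof of Theorem 3.3

Condition on the past and on $f_t$. For a state $s$ marked by some policy, let $V(s)$ be the normalized value of $\rho_t$ when it begins a leg at $s$. In particular, $\mathbb E\,V(s_1)=J(\rho_t,f_t)/H$.

When $\chi_\pi(s)=1$, let $a_\pi(s)=\mathbb E[R+V(s')\mid s]-V(s)$, where the expectation is over a leg of $\pi$. Define

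$$G_t(\pi)=\sum_{h,s}c_h\,\mu_h(s)\,\chi_\pi(s)\big(1-\lambda V(s)\big)a_\pi(s).$$

**The learner has zero gain.** The Bellman equation of the relay policy at $s$ reads $\sum_\pi w_t(\pi)\chi_\pi(s)a_\pi(s)=0$. Therefore $\sum_\pi w_t(\pi)G_t(\pi)=0$.

**The comparator's gain bounds the loss.** Number the marked states on a trajectory of $\pi^\star$ by $0,1,2,\dots$. Its legs start at marks $0,U,U+\ell,U+2\ell,\dots$, where $U$ is uniform on $\{1,\dots,\ell\}$ and independent of the trajectory. Each mark after the first thus starts a leg with probability $1/\ell$, and

$$n^\star(s)=c_h\chi_{\pi^\star}(s)d^\star_h(s).$$

Apply Lemma 3.2 with $n(s)=c_h\chi_{\pi^\star}(s)\mu_h(s)$. Since $\Delta_\lambda$ is positively homogeneous,

$$\frac{J(\pi^\star,f_t)-J(\rho_t,f_t)}H\le G_t(\pi^\star)+\lambda+\sum_{h,s}c_h\chi_{\pi^\star}(s)\,\Delta_\lambda\big(d^\star_h(s),\mu_h(s)\big).\tag2$$

**The estimates are unbiased.** Fix $\pi$ and a state $s$ that it marks. At step 1, also fix the random number of pairs. Every possible leg of $\pi$ from $s$ has exactly one encoding, which is drawn with probability $1/B$. That script takes the same actions as $\pi$ along the leg, so it generates the leg with the same probability as $\pi$ does.

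It follows that $X(\pi)$ has conditional mean $a_\pi(s)+V(s)$ on heads and $-V(s)$ on tails. Given $s$, the return $Z'$ is independent of $X(\pi)$ and has mean $V(s)$. Averaging over the coin, $s$ and $h$ gives $\mathbb E\,\hat G_t(\pi)=G_t(\pi)$.

**Regret.** For any gains in $[-\Gamma,\Gamma]$, exponential weights with rate $\sqrt{2\log|\Pi|/T}/\Gamma$ has regret at most $\Gamma\sqrt{2T\log|\Pi|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $\Gamma=2HB$. Unbiasedness and the learner's zero gain give

$$\mathbb E\sum_tG_t(\pi^\star)\le2HB\sqrt{2T\log|\Pi|}.$$

Averaging (2) over $t$ proves the theorem. ∎

### A.2 Upper Bounds in Theorem 3.5

The excess loss is always at most 1, so only the reset rows need proof.

With demonstrations, let $b$ minimize the empirical fraction of mismatched actions over $\Pi$. By Hoeffding's maximal inequality, its expected disagreement rate with the expert is at most

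$$\epsilon+\sqrt{\frac{\log|\Pi|}{2K}}\le2\epsilon.$$

Its expected disagreement rate with $\pi^\star$ on expert states is therefore at most $3\epsilon$.

Run `RELAY` with $f_t=r$, $\mu_h=d^E_h$ and

$$T=\lfloor K/2\rfloor,\qquad\tau=\lceil1/\epsilon\rceil,\qquad\ell=\Big\lfloor\frac{\log K}{4\log(2\tau)}\Big\rfloor,$$

and output $\bar\rho$. We have $\ell\ge1$ and $B\le K^{1/4}$. The last term of $\mathcal E(\pi^\star)$ is thus at most $5HK^{-3/16}\le\delta$.

There is no mismatch at step 1, and at most $\epsilon H$ later steps are periodic marks. Hence

$$\mathbb E\sum_{h>1}\sum_sc_h\chi_{\pi^\star}(s)d^E_h(s)\le L,\qquad\text{where }L=\frac{4\epsilon H}\ell=O(M).$$

Closeness gives $|d^\star_h-d^E_h|\le\delta d^E_h$ and $\big(\sqrt{d^\star_h}-\sqrt{d^E_h}\big)^2\le\delta^2d^E_h$.

With single resets, take $\lambda=0$. The expected excess loss is at most $\delta L+\delta=O(\delta M)$.

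With double resets, the claim is trivial if $3\delta^2L>1$. Otherwise take $\lambda=\delta\sqrt{3L}$. The expected excess loss is at most

$$\lambda+\frac{3\delta^2L}\lambda+\delta=O(\delta\sqrt M).$$

Without demonstrations, take $\tau=1$. Every state is then marked and the clone is never used. The same calculation applies with $L=H/\ell=O(M_0)$. ∎
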